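# The Price of Convexity in Testing Admissibility of Uncertain Power Injections in Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Stai and Le Boudec certify an uncertainty set of power injections by enclosing the reachable voltages in a convex set on which the load-flow Jacobian is non-singular. We ask by what factor an admissible set must be shrunk before this can succeed, when the convex set is chosen optimally and all subproblems are solved exactly. We consider $N$ $PQ$ buses, voltage limits $1\pm\varepsilon$ with $\varepsilon\le 1/10$, and the zero-load initial state. The injections range independently over compact convex sets that contain zero.

The worst-case factor is $\Theta(1+N\sqrt\varepsilon)$. The upper bound holds in every grid, and the lower bound uses series capacitors. In meshed grids, any two resistive-inductive line types with different $R/X$ ratios already force a factor $\Omega(\varepsilon N)$. Both constructions use geometrically growing impedances. For shunt-free radial resistive-inductive grids whose nominal losses do not exceed the injected power, the worst case is $\Theta\big(1+\sqrt{\varepsilon\min\{N,1+\ln\Lambda\}}\big)$. Here $\Lambda$ bounds the ratio of the largest path impedance to the smallest line impedance. We also show that covering the reachable voltages can require exponentially many convex non-singular sets.

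## Nomenclature

| Symbol | Meaning |
|---|---|
| $N$ | Number of $PQ$ buses; bus $0$ is the slack bus |
| $\mathbf v,\mathbf i,\mathbf s$ | Nodal voltages, currents and power injections |
| $\mathbf w$ | Zero-load voltages |
| $\mathbf Z=\mathbf Y_{LL}^{-1}$ | Impedance matrix of the $PQ$ buses |
| $\mathbf F$, $\mathbf G$ | Load-flow map, and its inverse branch through $\mathbf w$ |
| $\varepsilon$ | Half-width of the voltage band |
| $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_N$ | Uncertainty set |
| $p_k$ | Largest modulus of an element of $\mathcal S_k$ |
| $\kappa$ | Scaling factor |
| $\Pi(\mathcal S)$ | Price of convexity |
| $\jmath$ | Imaginary unit |

## I. Introduction

### A. Background

A microgrid controller knows the implemented power injections only up to an uncertainty set. This set is *admissible* if no continuous evolution of the grid with injections in the set can violate a security limit or meet a singular Jacobian [1], [2].

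Wang, Stai and Le Boudec [1] proved that a convex non-singular set of voltages contains at most one load-flow solution for each injection. On this theorem they built a framework for testing admissibility, and a polynomial-time method within it. The method was nearly tight on their three test grids. The framework leaves the convex set free, so one may hope that a better choice of this set, together with stronger relaxations, makes the test nearly exact in general. The following example shows what prevents this.

Join the slack bus to bus 1 by an impedance $\jmath2$, and bus 1 to bus 2 by a series capacitor of impedance $-\jmath$, in p.u. Bus 1 has no injection, and bus 2 injects active power $s_2\in[-3/8,3/8]$. The voltages are
$$v_1=e^{\jmath\theta},\qquad v_2=\tfrac12(1+e^{\jmath\theta}),\qquad \sin\theta=2s_2 .$$
Thus $v_1$ turns by more than $48^\circ$ in each direction at constant magnitude, while $|v_2|>0.91$.

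Now feed a second copy of this circuit from bus 1, with much larger impedances and proportionally smaller power. The two rotations add up, so the unloaded bus of the second copy sweeps more than $180^\circ$. The uncertainty set is admissible for limits of $\pm10\%$. However, two reachable states have voltages of opposite direction at that bus. Some convex combination of these states has zero voltage and zero current there, and is therefore singular. Hence no choice of the convex set certifies this five-bus grid.

In this paper we determine how large such losses can be.

### B. Main Contributions

All results concern the zero-load initial state and product uncertainty sets that contain zero (Assumption 1).

1) In Section II, we characterize the uncertainty sets that the framework of [1] can certify.

2) In Section III, we show that the framework, used optimally, loses a factor of at most $\max\{1,72N\sqrt\varepsilon\}$. With series capacitors the loss can reach $\lfloor N/2\rfloor\sqrt\varepsilon$. In meshed resistive-inductive grids it can reach order $\varepsilon N$. The concrete method of [1] has an unbounded loss already for $N=2$. So, for a fixed band, its worst case can be improved to linear in $N$ within the framework, and no further.

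3) In Section IV, we prove matching square-root bounds for shunt-free radial resistive-inductive grids with bounded relative losses. The loss is unbounded even on feeders with identical lines.

4) In Section V, we show that splitting the uncertainty set can require exponentially many pieces. We also show that, on our radial example, the obstruction disappears in log-polar coordinates.

## II. Grid Model and Theoretical Foundations

### A. Grid Model

We use the single-phase model of [1], with $v_0=1$ and $\mathbf Y_{LL}$ invertible:
$$\mathbf v=\mathbf w+\mathbf Z\mathbf i,\qquad s_j=v_j\bar i_j .\tag{1}$$
These equations define the quadratic map $\mathbf s=\mathbf F(\mathbf v)$. A state is *singular* if the real Jacobian of $\mathbf F$ is singular there. If no $v_j$ vanishes, this happens exactly when
$$\boldsymbol\delta=-\mathbf Z\operatorname{diag}(\mathbf d)\,\bar{\boldsymbol\delta}\tag{2}$$
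has a solution $\boldsymbol\delta\ne\mathbf 0$, where $d_k=i_k/\bar v_k$.

Throughout, $0<\varepsilon\le1/10$. A state is *secured* if $1-\varepsilon<|v_j|<1+\varepsilon$ for all $j$ and all branch currents are strictly below their limits. Our upper bounds hold for arbitrary branch limits. In our constructions, these limits are chosen large enough to be inactive.

A grid is *shunt-free* if it consists of series impedances only, in which case $\mathbf w=\mathbf 1$. A line is *resistive-inductive* if its impedance $z\neq0$ satisfies $\operatorname{Re}z\ge0$ and $\operatorname{Im}z\ge0$.

**Assumption 1.** The initial state is $\mathbf w$, and it is secured. The uncertainty set is $\mathcal S=\prod_k\mathcal S_k$, where each $\mathcal S_k\subset\mathbb C$ is compact, convex and contains $0$.

In all our constructions, each $\mathcal S_k$ is a segment or a point.

### B. Admissibility and Certifiability

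**Definition 1** ([1]). $\mathcal S$ is *admissible* if every continuous path of states that starts at $\mathbf w$ and has its injections in $\mathcal S$ consists of secured, non-singular states.

The framework of [1] has two steps.

- **Step 1.** Choose a convex non-singular set $\tilde{\mathcal V}$, given by finitely many continuous inequalities $f_\ell>0$. Append the security constraints to this list to obtain a set $\mathcal V$.
- **Step 2.** Check that $\mathbf w\in\mathcal V$. Then check that no state with injection in $\mathcal S$ satisfies $f_\ell\ge0$ for all $\ell$ with at least one equality.

**Definition 2.** $\mathcal S$ is *certifiable* if Step 2, carried out exactly, succeeds for some choice in Step 1.

### C. Theoretical Foundations

All proofs are in the Appendix. Call a continuous map $\mathbf G:\mathcal S\to\mathbb C^N$ a *secure branch* if $\mathbf G(\mathbf 0)=\mathbf w$, $\mathbf F(\mathbf G(\mathbf s))=\mathbf s$, and all its values are secured and non-singular.

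**Proposition 1.** *Under Assumption 1:*

*(a) $\mathcal S$ is admissible if and only if it has a secure branch $\mathbf G$. The states reachable from $\mathbf w$ then form the set $\mathbf G(\mathcal S)$.*

*(b) $\mathcal S$ is certifiable if and only if it is admissible and the convex hull of $\mathbf G(\mathcal S)$ is non-singular.*

**Lemma 1.** *Suppose that two states have zero current at bus $m$, and that the ratio of their voltages at bus $m$ is a negative real number. Then the segment between them contains a singular state.*

## III. The Price of Convexity in General Grids

### A. Problem Formulation

The numerical examples of [1] measure performance by the largest certified multiple of an uncertainty set. We use the same measure.

**Definition 3.** The *price of convexity* of an admissible set is
$$\Pi(\mathcal S)=1\big/\sup\{\kappa\in(0,1]:\kappa\mathcal S\text{ is certifiable}\}.$$

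By Proposition 1, certifiability is preserved when $\kappa$ decreases. A lower bound on $\Pi$ applies to every method in the framework, whatever its running time.

### B. An Upper Bound

Following [3], let
$$T_{jk}=\frac{Z_{jk}}{w_j\bar w_k},\qquad \xi(\mathcal S)=\max_j\sum_k|T_{jk}|\,p_k .$$

**Theorem 1.** *In every grid, every admissible set satisfying Assumption 1 has*
$$\Pi(\mathcal S)\le\max\{1,4\xi(\mathcal S)\}\qquad\text{and}\qquad \xi(\mathcal S)\le18N\sqrt\varepsilon .$$

The first inequality is essentially the condition $\xi<1/4$ of [3], and it uses a set $\tilde{\mathcal V}$ defined by nodal current limits. The second is a converse to that condition.

*Remark 1.* The concrete method of [1] has no such guarantee. Its first step enforces $\|\mathrm{Row}_m(\mathbf Z)\|_1|i_n|<|v_m|$ on $\tilde{\mathcal V}$ for all $m,n$. Join buses 1 and 2 to the slack bus by resistances $1$ and $r$, and take $\mathcal S=\{0\}\times[0,\varepsilon/r]$. This set is admissible. The method requires $|i_2|<1$, hence $\kappa<(1+\varepsilon)r/\varepsilon$, which tends to zero with $r$.

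### C. Lower Bounds

**Theorem 2.** *Let $N\ge2$ and $0<\varepsilon\le1/10$. In each case below, there is a shunt-free grid with $N$ $PQ$ buses and an admissible set $\mathcal S$ satisfying Assumption 1 with the stated properties.*

*(a) The grid is radial and consists of series reactors and series capacitors, only active power is injected, and*
$$\Pi(\mathcal S)\ge\lfloor N/2\rfloor\sqrt\varepsilon .$$

*(b) Every line impedance is a positive multiple of one of two prescribed resistive-inductive impedances, whose arguments differ by $\gamma>0$. The grid may be meshed, and*
$$\Pi(\mathcal S)\ge c_\gamma\,\varepsilon N,$$
*where $c_\gamma>0$ depends only on $\gamma$.*

By Theorems 1 and 2(a), the worst-case price is $\Theta(1+N\sqrt\varepsilon)$. In the worst case, therefore, the best convex set is within a constant factor of plain nodal current limits.

Part (a) cascades the circuit of Section I, which is a constant-power version of the classical all-pass phase shifter. Part (b) replaces the capacitor by a resistive-inductive network with voltage gain 2. The existence of gains above one in networks with two element types is classical; see Epstein [4] for RC networks.

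*Remark 2.* Sufficient solvability conditions were successively sharpened in [5], [3] and [6]. These works compare their conditions with one another, and assess them numerically. We are not aware of earlier matching worst-case bounds for convex non-singular domains. The NP-hardness results in [7] and [8] concern AC feasibility, whereas our lower bounds need no complexity assumption. Phase accumulation under a flat voltage profile is studied in [9], with reactive injections matched to the flows. Here the magnitudes must stay in the band for every combination of independent injections.

## IV. Radial Resistive-Inductive Grids

The constructions above need capacitors or loops. Without either, each rotation of a voltage costs magnitude at second order, and these costs add up.

### A. An Upper Bound

In a radial grid, let $z_k$ be the impedance between bus $k$ and its parent $k^-$. Write $l\preceq k$ if the $PQ$ bus $l$ lies on the path from the slack bus to $k$, including $l=k$. Define
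$$\Lambda=\frac{\max_j\sum_{l\preceq j}|z_l|}{\min_l|z_l|},\qquad
\eta(\mathcal S)=\sup_{\mathbf s\in\mathcal S\setminus\{\mathbf 0\}}\frac{\sum_l|z_l|\big(\sum_{k\succeq l}|s_k|\big)^2}{\sum_k|s_k|},$$
with $\eta(\{\mathbf 0\})=0$. Thus $\eta$ is the largest ratio of apparent line losses to apparent injected power, computed at nominal voltage and without cancellation of currents.

**Theorem 3.** *Consider a shunt-free radial grid with resistive-inductive lines, and an admissible set satisfying Assumption 1. Put $L=\min\{N,1+\ln\Lambda\}$. Then*
$$\xi(\mathcal S)\le88\,(1+20\eta)\sqrt{\varepsilon L},\qquad
\Pi(\mathcal S)\le\max\big\{1,\;352\,(1+20\eta)\sqrt{\varepsilon L}\big\}.$$
*Moreover, $\eta\le1$ holds automatically when $\varepsilon$ is at most an absolute constant $\varepsilon_0>0$.*

The constants are not optimized. The proof gives only $\varepsilon_0=10^{-8}$, so for practical bands $\eta\le1$ is a hypothesis. It says that the nominal losses do not exceed the injected power.

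### B. A Matching Lower Bound

Fix a resistive-inductive impedance $\zeta$ with $|\zeta|=1$, and an integer $M\ge49/\varepsilon$. The *tapered feeder* is the path $0,1,\dots,M$ with
$$z_k=2^k\zeta,\qquad \mathcal S_k=\jmath\zeta\varphi\,2^{-k}[-1,1]\ \ (k<M),\qquad\mathcal S_M=\{0\},\qquad\varphi=\tfrac14\sqrt{\varepsilon/M}.\tag{3}$$
The power factor is chosen so that the injections have no first-order effect on the voltage magnitudes.

**Theorem 4.** *In the tapered feeder, $\mathcal S$ is admissible, $\eta(\mathcal S)\le1$, and each $\mathbf s\in\mathcal S$ has exactly one secured load-flow solution. Nevertheless,*
$$\Pi(\mathcal S)\ge\tfrac17\sqrt{\varepsilon M}.$$
*The same holds if unloaded buses are inserted so that the feeder consists of $2^M-1$ identical lines.*

**Corollary 1.** *Among the instances of Theorem 3 with $N$ $PQ$ buses, $\Lambda\le\Lambda_0$ and $\eta\le1$, where $\Lambda_0\ge1$, the supremum of $\Pi$ is*
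$$\Theta\Big(1+\sqrt{\varepsilon\min\{N,\,1+\ln\Lambda_0\}}\Big).$$
*Among those with $N$ identical lines and $\eta\le1$, it is $\Theta(1+\sqrt{\varepsilon\ln N})$. The implied constants are absolute.*

## V. Splitting the Uncertainty Set and Changing Coordinates

One may try to avoid the loss by dividing $\mathcal S$ into pieces, and testing each piece with its own convex set and its own initial state on the branch. A piece $\mathcal S'$ can pass only if $\mathbf G(\mathcal S')$ lies in a convex non-singular set.

**Theorem 5.** *(a) In the instance of Theorem 2(a), put $M=\lfloor N/2\rfloor$. Suppose that $\mathcal S$ is a finite union of products of intervals, each of which is mapped by $\mathbf G$ into some convex non-singular set. Then there are at least $(M\sqrt\varepsilon)^M$ such products.*

*(b) For every $N$, there is a shunt-free radial resistive-inductive grid with $N$ $PQ$ buses and an admissible set satisfying Assumption 1, such that every cover of $\mathbf G(\mathcal S)$ by convex non-singular sets has at least $2^{\lfloor\varepsilon N/50\rfloor}$ members. In this grid, $\Lambda$ is bounded in terms of $\varepsilon$ alone.*

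Our lower bounds concern convexity in rectangular coordinates. They therefore also apply to the rectangular monotonicity domains of [10], which are convex and non-singular. Dvijotham, Low and Chertkov [11] found experimentally that log-polar monotonicity domains are larger, and left the reason open. On the tapered feeder, the advantage is provably unbounded.

**Proposition 2.** *In the feeder (3), write $v_k=e^{x_k}$ with $x_0=0$, and let*
$$\mathcal D=\{\mathbf x\in\mathbb C^M:|x_k-x_{k-1}|<1/20\text{ for all }k\}.$$
*The states represented by the convex set $\mathcal D$ are non-singular and include all of $\mathbf G(\mathcal S)$. The map $\mathbf x\mapsto\zeta\,\overline{\mathbf F(e^{\mathbf x})}$ is strictly monotone, and hence injective, on $\mathcal D$.*

## VI. Conclusions

Under Assumption 1, the worst-case cost of a convex domain of uniqueness is $\Theta(1+N\sqrt\varepsilon)$. No choice of domain and no relaxation order removes it. In shunt-free radial resistive-inductive grids with bounded relative losses, the cost grows only as the square root of the logarithm of the impedance spread. This is consistent with the good numerical results of [1].

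Three questions remain open:

- For meshed resistive-inductive grids, the dependence on $N$ is linear, but our bounds leave the coefficient between $\varepsilon$ and $\sqrt\varepsilon$.
- The grids of Theorem 2 have an impedance spread that is at least exponential in $N$. We have not determined the dependence on the spread outside the class of Section IV.
- We do not know whether the factor involving $\eta$ in Theorem 3 is needed for practical voltage bands.

## Appendix

### A. Proofs of Proposition 1 and Lemma 1

*Proposition 1(a).* Let $\mathbf G$ be a secure branch, and let $\mathbf v(t)$ be a path from $\mathbf w$ with injections in $\mathcal S$. The set of times at which $\mathbf v(t)=\mathbf G(\mathbf F(\mathbf v(t)))$ is non-empty and closed. It is also open, because $\mathbf F$ is injective near a non-singular state. So the path stays in $\mathbf G(\mathcal S)$, and $\mathcal S$ is admissible. Each $\mathbf G(\mathbf s)$ is reached along $t\mapsto\mathbf G(t\mathbf s)$.

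Conversely, let $\mathcal S$ be admissible and $\mathbf s\in\mathcal S$. Continue the solution of $\mathbf F(\mathbf v(t))=t\mathbf s$ from $\mathbf w$ by the inverse function theorem. Suppose it exists on $[0,t^*)$, with $t^*\le1$. It is secured, hence bounded. Its graph is a connected component of the semialgebraic set of non-singular solutions over $[0,t^*)$, so it is semialgebraic.

A bounded semialgebraic curve has a limit at $t^*$. This limit is reachable, hence non-singular, and the continuation goes on. It therefore reaches $t=1$. Put $\mathbf G(\mathbf s)=\mathbf v(1)$. The lifted segment is compact and non-singular, so the implicit function theorem shows that $\mathbf G$ is continuous.

*Proposition 1(b).* Suppose that Step 2 succeeds. A path from $\mathbf w$ with injections in $\mathcal S$ cannot leave $\mathcal V$, since its first point outside $\mathcal V$ would violate Step 2. So $\mathcal S$ is admissible and $\operatorname{conv}\mathbf G(\mathcal S)\subset\tilde{\mathcal V}$.

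Conversely, suppose that the compact set $\mathcal K=\operatorname{conv}\mathbf G(\mathcal S)$ is non-singular. Then so is its closed $\rho$-neighbourhood $\mathcal K_\rho$, for some $\rho>0$. Use $f_1=\rho-\operatorname{dist}(\cdot,\mathcal K)$ in Step 1. By [1, Theorem 2], $\mathbf F$ is injective on every convex non-singular set, and in particular on $\mathcal K_\rho$. A state with $f_1\ge0$ and injection $\mathbf s\in\mathcal S$ therefore equals $\mathbf G(\mathbf s)$. All inequalities are strict there, so Step 2 succeeds. ∎

*Lemma 1.* Currents are affine in $\mathbf v$, so $i_m=0$ on the whole segment. At some point of the segment we also have $v_m=0$. The differential of $s_m=v_m\bar i_m$ vanishes at that point. ∎

### B. Proof of Theorem 1

Put $u_j=v_j/w_j$.

*First inequality.* Let $0<\kappa\le1$ with $\kappa\xi<1/4$, and consider the convex set
$$\mathcal K=\{\mathbf v:|w_ki_k|\le2\kappa p_k\text{ for all }k\}.$$
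On $\mathcal K$,
$$|v_j-w_j|\le\sum_k|Z_{jk}i_k|\le2\kappa\xi|w_j|<|w_j|/2 .$$
Hence $|u_j|>1/2$ and $\sum_k|Z_{jk}i_k|<|v_j|$ for all $j$. Evaluating (2) at an index that maximizes $|\delta_j/v_j|$ gives $\boldsymbol\delta=\mathbf 0$. So $\mathcal K$ is non-singular. This is the criterion recalled in [1, (10)].

A state with injection in $\kappa\mathcal S$ and $\min_k|u_k|\ge1/2$ lies in $\mathcal K$, because $|w_ki_k|=|s_k|/|u_k|$. It then satisfies $\min_k|u_k|>1/2$. By continuity, $\mathbf G(\kappa\mathcal S)\subset\mathcal K$. Proposition 1 shows that $\kappa\mathcal S$ is certifiable.

*Second inequality.* It suffices to prove $|T_{jk}|p_k\le18\sqrt\varepsilon$ for all $j,k$. Take $\sigma\in\mathcal S_k$ with $|\sigma|=p_k$. Inject $t\sigma$ at bus $k$ only, for $0\le t\le1$, and follow the secure branch. Put
$$a=T_{kk}\bar\sigma,\qquad b=T_{jk}\bar\sigma,\qquad\tau=t/|u_k|^2,\qquad\beta=\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2 .$$
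Equation (1) gives $u_k=1+\tau au_k$ and $u_j=1+\tau bu_k$. Therefore
$$|1-\tau a|^2=|u_k|^{-2},\qquad|1+\tau(b-a)|^2=|u_j|^2|u_k|^{-2}.\tag{4}$$
Since $|u_k|^2\le\beta$, the continuous function $\tau$ takes every value in $[0,1/\beta]$.

Both expressions in (4) equal $1$ at $\tau=0$. By the voltage limits, the ratio of any two values of the first is at most $\beta$. For the second it is at most $\beta^2$. Their oscillations on $[0,1/\beta]$ are thus at most $\beta-1$ and $\beta^2-1$.

A quadratic with leading coefficient $A\ge0$ has oscillation at least $Ah^2/4$ on an interval of length $h$. Hence
$$|b|\le|a|+|b-a|\le2\beta\Big(\sqrt{\beta-1}+\sqrt{\beta^2-1}\Big)\le18\sqrt\varepsilon ,$$
where we used $\beta<3/2$ and $\sqrt{\beta-1}=2\sqrt\varepsilon/(1-\varepsilon)$. ∎

### C. Proof of Theorem 2

Here and below, surplus buses are left unloaded and joined directly to the slack bus. They affect nothing else.

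*1) Layered grids.* Divide the $PQ$ buses of a shunt-free grid into layers $1,2,\dots$, with the slack bus in layer $0$. Assign each line to the higher of the layers of its two ends. Multiply the admittances and injections of layer $m$ by $\mu^m$, where $\mu>0$.

Dividing the load-flow equations of layer $m$ by $\mu^m$ gives a map $\mathbf F_\mu$ that is polynomial in $\mu$. At $\mu=0$, each layer sees the earlier voltages as ideal sources and does not feel the later layers. Thus the Jacobian of $\mathbf F_0$ is block triangular.

Suppose that $\mathbf F_0$ has a continuous non-singular inverse branch $\mathbf G_0$ on a compact set of normalized injections. Suppose also that $\mathbf G_0(\mathbf 0)=\mathbf 1$ and that all magnitudes are strictly inside the band. By the implicit function theorem and compactness, $\mathbf F_\mu$ has such a branch $\mathbf G_\mu$ for all small $\mu$, and $\mathbf G_\mu\to\mathbf G_0$ uniformly.

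Since $\mathbf F_\mu(\mathbf 1)=\mathbf 0$, local uniqueness gives $\mathbf G_\mu(\mathbf 0)=\mathbf 1$. Non-singularity at $\mathbf 1$ shows that $\mathbf Y_{LL}$ is invertible. By Proposition 1(a), the scaled uncertainty set is admissible.

*2) Cells.* A cell is a group of consecutive layers attached to one earlier bus, its *input*, whose voltage we denote by $a$. Only one bus of the cell, the *source*, has an injection. At $\mu=0$, our cells satisfy
$$v_j=a+g_j\,z\,i .$$
Here $i$ is the normalized source current and $z\ne0$. The gain $g_j$ equals $1$ at the source and $2$ at an unloaded bus called the *output*.

Give the source the normalized injection $s$ defined by $z\bar s=\jmath t/2$, where $-1<t<1$. If $|a|=1$, the equations are solved by
$$v_j=a\Big(1+g_j\frac{e^{\jmath\theta}-1}{2}\Big),\qquad\theta=\arcsin t.\tag{5}$$
Indeed, at the source,
$$z\bar s=\bar v\,(v-a)=\tfrac14(1+e^{-\jmath\theta})(e^{\jmath\theta}-1)=\tfrac\jmath2\sin\theta .$$
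The output voltage is $ae^{\jmath\theta}$.

In both cell types below, each layer has an invertible admittance matrix and no voltage vanishes. We check that the diagonal blocks of the Jacobian are then non-singular. A kernel vector has $\delta i_j=0$ at each unloaded bus. At the source it satisfies $\delta v=z\,\delta i$ and $\bar i\,\delta v+v\,\overline{\delta i}=0$. Since
$$|zi|=|\sin(\theta/2)|<\cos(\theta/2)=|v|,$$
we get $\delta i=0$ there too. So the kernel is trivial.

*3) Cascades.* Connect $M$ cells in a chain. The first input is the slack bus, and each later input is the preceding output. Let $t_1,\dots,t_M$ range independently over $[-h,h]$, where $h<1$ is such that (5) stays strictly inside the band.

At $\mu=0$, the last output voltage is $\exp(\jmath\sum_m\arcsin t_m)$. Fix $\mu>0$ so small that $\mathcal S$ is admissible and that the continuous argument of this voltage is within $0.4$ of $\sum_m\arcsin t_m$.

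Consider a box in $[-h,h]^M$ whose side lengths sum to at least $4$. Along its increasing diagonal, the argument changes by at least $4-0.8>\pi$. The output is unloaded, so Lemma 1 gives the following statement.

> (∗) If $\mathbf G$ maps a box into a convex non-singular set, then the side lengths of the box sum to less than $4$.

The set $\kappa\mathcal S$ is a box with side lengths summing to $2\kappa hM$. Hence
$$\Pi(\mathcal S)\ge hM/2.\tag{6}$$

*4) Part (a).* The cell is a single layer with two buses. The input is joined to the output by the impedance $\jmath2$, and the output to the source by $-\jmath$. Then $z=\jmath$, the output gain is $2$, and $s=t/2$ is real.

Take $h=2\sqrt\varepsilon$. The output has magnitude $1$, and the source has
$$1\ge|v|^2\ge\tfrac12\big(1+\sqrt{1-4\varepsilon}\big)\ge1-\tfrac32\varepsilon>(1-\varepsilon)^2 .$$
With $M=\lfloor N/2\rfloor$, inequality (6) gives the claim.

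*5) Part (b).* Start from two buses with voltages $a$ and $b$. Add unloaded buses one at a time, each as a new layer joined to two earlier buses. Call $g\in\mathbb C$ *realizable* if, at $\mu=0$, some finite construction with the two line types produces the voltage $a+g(b-a)$ for all $a,b$.

Exchanging the two terminals shows that $1-g$ is realizable whenever $g$ is. Applying one construction to $a$ and the result of another shows that products of realizable numbers are realizable.

A single bus with one line of each type realizes
$$g_\lambda=\frac1{1+\lambda e^{\jmath\gamma}}$$
for any $\lambda>0$. Exchanging the types realizes $\bar g_\lambda$. The products $|g_\lambda|^2$ fill the interval $(0,1)$.

The argument of $g_\lambda$ ranges over $(-\gamma,0)$. Choose an integer $n>\pi/\gamma$, and $\lambda$ with $\arg g_\lambda=-\pi/n$. Then $1-g_\lambda^n$ is a realizable real number greater than $1$. Some power of it exceeds $2$. Multiplying that power by a suitable number in $(0,1)$ realizes exactly $2$.

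The cell consists of a source, joined to the input by one line, followed by this construction applied to the input and the source. Its number of buses $n_\gamma$ and its largest gain $\Gamma=\max_j|g_j|$ depend only on $\gamma$.

By (5), $\big||v_j|-1\big|\le\Gamma|\theta|/2$, so we may take $h=\sin(\varepsilon/\Gamma)$. If $N\ge n_\gamma$, apply (6) with $M=\lfloor N/n_\gamma\rfloor$. If $N<n_\gamma$, the claim follows from $\Pi\ge1$ once $c_\gamma\le1/n_\gamma$. ∎

### D. Proof of Theorem 3

*1) Branch-flow identities.* Let $I_k=\sum_{l\succeq k}i_l$, so that $v_k-v_{k^-}=z_kI_k$. We have $Z_{jk}=\sum_{l\preceq j,\;l\preceq k}z_l$, and we put $Z_{j0}=0$. Write $z_l=r_l+\jmath x_l$ and $\mathbf Z=\mathbf R+\jmath\mathbf X$.

The branch-flow equations of Baran and Wu [12] read
$$v_k\bar I_k=\sum_{l\succeq k}s_l-\sum_{l\succ k}z_l|I_l|^2,\tag{7}$$
$$|v_k|^2-|v_{k^-}|^2=2\operatorname{Re}(\bar z_kv_k\bar I_k)-|z_kI_k|^2 .$$
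Summing the second equation along the path to $j$ gives
$$|v_j|^2=1+2\operatorname{Re}\sum_l\bar Z_{jl}s_l-\sum_lc_{jl}|I_l|^2,\tag{8}$$
where
$$c_{jl}=r_l(R_{jl}+R_{jl^-})+x_l(X_{jl}+X_{jl^-})\ge0 .$$

For a vector $\mathbf q\ge\mathbf 0$, put
$$Q_l=\sum_{k\succeq l}q_k,\qquad H(\mathbf q)=\max_j\sum_lc_{jl}Q_l^2 .$$
For $\mathbf q=\mathbf p$ we write $P_l$ in place of $Q_l$. The function $\sqrt H$ is monotone, homogeneous and subadditive.

*2) The voltage band bounds $H$.* Choose $\sigma_k\in\mathcal S_k$ with $|\sigma_k|=p_k$. Divide the buses into six classes, according to the sector of angle $\pi/3$ that contains $\sigma_k$. Let $\lambda=1/(1+20\eta)$.

Fix a class. Put $s_k=\lambda\sigma_k$ in the class and $s_k=0$ elsewhere, and let $q_k=|s_k|$. The restriction of $\mathbf s/\lambda$ to any subtree belongs to $\mathcal S$. By the definition of $\eta$,
$$\sum_{l\succeq k}|z_l|Q_l^2\le\lambda\eta\,Q_k\le Q_k/20 .$$

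Let $\mathbf v=\mathbf G(\mathbf s)$ and $\mathbf v'=\mathbf G(\mathbf s/4)$, with branch currents $I_l$ and $I_l'$. Summing nodal currents gives $|I_l|\le Q_l/0.9$ and $|I'_l|\le Q_l/3.6$. In the other direction, (7) gives
$$|I_k|\ge\frac1{1.1}\Big(\frac{\sqrt3}2-\frac1{20\cdot0.81}\Big)Q_k\ge0.73\,Q_k .$$
Hence $|I_l|^2-4|I'_l|^2\ge Q_l^2/5$.

Now combine the two instances of (8) so that the linear terms cancel:
$$\tfrac15\sum_lc_{jl}Q_l^2\le4(|v_j'|^2-1)-(|v_j|^2-1)\le10\varepsilon+3\varepsilon^2 .$$
So $H(\mathbf q)\le52\varepsilon$. Adding the six classes yields
$$\sqrt{H(\mathbf p)}\le44\,(1+20\eta)\sqrt\varepsilon.\tag{9}$$

*3) $H$ bounds $\xi$.* We have
$$\xi\le\max_j\sum_{l\preceq j}|z_l|P_l .$$
For $l\preceq j$,
$$c_{jl}\ge r_lR_{ll}+x_lX_{ll}\ge|z_l|^2 .$$
The Cauchy–Schwarz inequality therefore gives $\xi\le\sqrt{NH(\mathbf p)}$.

Let $z_*=\min_l|z_l|$. The same lower bound shows that $c_{jl}\ge r_l\max\{R_{ll},z_*\}$ for $l\preceq j$. Moreover,
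$$\sum_{l\preceq j}\frac{r_l}{\max\{R_{ll},z_*\}}\le\int_0^{\Lambda z_*}\frac{dy}{\max\{y,z_*\}}=1+\ln\Lambda .$$
By Cauchy–Schwarz again,
$$\sum_{l\preceq j}r_lP_l\le\sqrt{(1+\ln\Lambda)H(\mathbf p)}.$$
The same holds with $x_l$ in place of $r_l$. Thus $\xi\le2\sqrt{LH(\mathbf p)}$. Together with (9) and Theorem 1, this proves both displayed bounds of Theorem 3.

*4) $H$ bounds $\eta$.* We show, without using admissibility, that
$$\eta\le3\sqrt{H(\mathbf p)}.\tag{10}$$
The argument is a discrete form of a trace inequality of Maz'ya and Verbitsky [13].

Let $\mathbf 0\le\mathbf q\le\mathbf p$ and $H=H(\mathbf q)$. Write $\mathbf R=\mathbf B\mathbf B^T$, where $B_{jl}=\sqrt{r_l}$ for $l\preceq j$ and $B_{jl}=0$ otherwise. Let $m_k$ be the sum of $r_lQ_l^2$ over the lines incident with bus $k$.

The non-negative matrix $\mathbf R\operatorname{diag}(\mathbf m)$ has row sums
$$\sum_lr_l(R_{jl}+R_{jl^-})Q_l^2\le H .$$
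It has the same non-zero eigenvalues as the symmetric matrix $\mathbf B^T\operatorname{diag}(\mathbf m)\mathbf B$, whose spectral norm is therefore at most $H$.

For a real vector $\mathbf f$, put $\mathbf y=\mathbf B\mathbf f$ and $y_0=0$. Summation by parts gives
$$\sum_kq_ky_k^2=\sum_l\sqrt{r_l}\,Q_lf_l\,(y_l+y_{l^-})\le\|\mathbf f\|_2\Big(2\sum_km_ky_k^2\Big)^{1/2}\le\sqrt{2H}\,\|\mathbf f\|_2^2 .$$
Thus $\|\operatorname{diag}(\mathbf q)^{1/2}\mathbf B\|_2^2\le\sqrt{2H}$, and
$$\sum_lr_lQ_l^2=\|\mathbf B^T\mathbf q\|_2^2\le\sqrt{2H}\sum_kq_k .$$
Adding the same estimate for the reactances proves (10).

Finally, (9) and (10) give $\eta\le132(1+20\eta)\sqrt\varepsilon$. For $\varepsilon\le10^{-8}$, this implies $\eta\le1$. ∎

### E. Proofs of Theorem 4 and Corollary 1

Note that $\varphi\le1/280$. We treat the feeder and its subdivision together. In the latter, line $m$ is replaced by $2^{m-1}$ lines of impedance $2\zeta$.

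*1) Security.* On the pieces $l$ of line $m$, we have $P_l\le2\varphi2^{-m}$. The sum of $c_{jl}$ over these pieces is at most $2^m\cdot2\cdot2^{m+1}$. Hence
$$H(\mathbf p)\le16M\varphi^2=\varepsilon ,$$
and (10) gives $\eta\le3\sqrt\varepsilon<1$.

By (3), the linear term in (8) vanishes on $\mathcal S$. Consider a state with injection in $\mathcal S$ and $|v_j|\ge1-\varepsilon$ for all $j$. It has $|I_l|\le P_l/0.9$, and therefore
$$1\ge|v_j|^2\ge1-\varepsilon/0.81>(1-\varepsilon)^2.\tag{11}$$
By continuity, every reachable state satisfies (11).

*2) Non-singularity and uniqueness.* On the original buses $1,\dots,M$,
$$2^{-j/2}\,|Z_{jk}|\,2^{-k/2}\le2\cdot2^{-|j-k|/2}.$$
The symmetric matrix on the right has row sums less than $12$, hence spectral norm less than $12$. Applying this to the vector $(2^{-k/2}\delta_k)_k$ in (2) gives the following statement.

> (∗∗) If $|d_k|\le2^{-k}/12$ at the original buses and $d_k=0$ at all others, then (2) has only the zero solution.

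At a reachable state,
$$|i_k/\bar v_k|\le\varphi2^{-k}/0.81 ,$$
so (∗∗) applies and $\mathcal S$ is admissible. If $\mathbf v$ and $\mathbf v'$ are secured solutions for the same $\mathbf s\in\mathcal S$, then $\mathbf v-\mathbf v'$ solves (2) with $d_k=\bar s_k/(\bar v_k\bar v_k')$. By (∗∗), $\mathbf v=\mathbf v'$.

*3) Rotation.* Subdivision does not change the voltages at the original buses, so we work in the feeder (3). Take $s_k=-\jmath\zeta t\varphi2^{-k}$ for $k<M$, with $-1\le t\le1$. Let $\theta_k(t)$ be the continuous argument of $v_k$, with $\theta_k(0)=0$.

Multiply the conjugate of (7) by $z_k$ and take imaginary parts. Since $z_k\bar z_l$ is real, the loss terms disappear:
$$|v_k||v_{k-1}|\sin(\theta_k-\theta_{k-1})=t\varphi\sum_{l=k}^{M-1}2^{k-l}.$$
By (11), the sine has modulus at most $2\varphi/0.81<1$. So $\theta_k-\theta_{k-1}$ stays in $(-\pi/2,\pi/2)$. For $k<M$, it has the sign of $t$ and modulus at least $|t|\varphi$. Also $v_M=v_{M-1}$.

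Put $\kappa=7/\sqrt{\varepsilon M}\le1$. Then
$$\theta_M(\kappa)-\theta_M(-\kappa)\ge2\kappa\varphi(M-1)=\frac72\cdot\frac{M-1}M>\pi.\tag{12}$$
Bus $M$ is unloaded. By Lemma 1 and Proposition 1, $\kappa\mathcal S$ is not certifiable. ∎

*Corollary 1.* The upper bounds follow from Theorem 3; for identical lines, $\Lambda\le N$.

The tapered feeder has $\Lambda=2^M-1$. For the first lower bound, use Theorem 4 with
$$M=\min\{N,\lfloor\log_2(\Lambda_0+1)\rfloor\}.$$
For the second, use the subdivided feeder with $M=\lfloor\log_2(N+1)\rfloor$. Surplus buses are attached by lines of impedance $2\zeta$. If $M<49/\varepsilon$, the claimed order is constant and $\Pi\ge1$ suffices. ∎

### F. Proof of Theorem 5

(a) In the coordinates $t_m$ of Appendix C, $\mathcal S$ is a cube of volume $(4\sqrt\varepsilon)^M$. By (∗) and the inequality of arithmetic and geometric means, each piece has volume at most $(4/M)^M$. So at least $(M\sqrt\varepsilon)^M$ pieces are needed.

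(b) Attach $n=\lfloor\varepsilon N/50\rfloor$ tapered feeders to the slack bus, each with $M=\lceil49/\varepsilon\rceil\le50/\varepsilon$ buses. They do not interact, so the product of their uncertainty sets is admissible.

By (12), each feeder has two reachable states whose voltages at the last bus have a negative real ratio. Choosing one of these two states in each feeder gives $2^n$ reachable states. Any two of them satisfy the hypothesis of Lemma 1 in some feeder. A convex non-singular set therefore contains at most one of them. ∎

### G. Proof of Proposition 2

On $\mathcal D$, Kirchhoff's current law gives
$$|i_k/v_k|\le\tfrac32\,2^{-k}\big(e^{1/20}-1\big)<2^{-k}/12 .$$
By (∗∗), these states are non-singular. On $\mathbf G(\mathcal S)$,
$$|v_{k-1}/v_k-1|=|z_kI_k/v_k|\le2\varphi/0.81<1/100 .$$
Summing principal logarithms of the ratios $v_k/v_{k-1}$ therefore represents each reachable state by a point of $\mathcal D$.

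The map $\mathbf x\mapsto\zeta\,\overline{\mathbf F(e^{\mathbf x})}$ is the real gradient of the standard energy function
$$\tfrac12\sum_k2^{-k}\,|e^{x_k}-e^{x_{k-1}}|^2 .$$
Its Hessian is positive definite at $\mathbf 0$ and non-singular on the connected set $\mathcal D$. So it is positive definite throughout $\mathcal D$. Since $\mathcal D$ is convex, the gradient is strictly monotone there. ∎
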